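\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\real}{\mathbb{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gM}{\mathcal{M}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}
\title{The limits of stabilizing Riccati solutions at a degenerate linear quadratic problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stabilizable linear quadratic problems with positive semidefinite weights and a rank-deficient Popov function. The rank deficiency occurs whenever the input weight is singular and the constrained generalized Riccati equation is solvable. We prove that the limits of the optimal cost matrices of nearby problems are exactly the positive semidefinite solutions of the dissipation inequality whose dissipation matrix has rank at most the number of inputs. Under periodic perturbations the rank bound disappears. If the generalized Riccati equation is solvable and only the weights are perturbed, a second rank bound appears, equal to the dimension of the cost-free reachable subspace. Under two genericity assumptions, the resulting description is again exact.
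\end{abstract}

\section{Introduction}

The subject of this paper is the effect of small perturbations on the infinite-horizon linear quadratic (LQ) problem with a singular input weight $R$. The optimal cost of this problem is given by the largest solution $X_+$ of the dissipation inequality, and this solution minimizes the rank of the dissipation matrix \cite{W71,S83}. Optimal controls without impulses are governed by the {\em constrained generalized continuous algebraic Riccati equation} (CGCARE), see \cite{IO96,FN14,FN16}. Ntogramatzidis and Ferrante \cite{NF17} showed that all solutions of this equation vanish on a common subspace $\gR_0$, on which the state can be steered at no cost.

With $R$ singular, solvability of CGCARE is a non-generic property \cite{BQP19}, and every singular problem is a limit of regular ones. It is therefore natural to ask what the stabilizing solutions of these regular problems converge to. One might expect the answer to be $X_+$, or at least a solution of CGCARE.

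The literature has concentrated on conditions for continuity. The regular case is covered in \cite{LR95}, and weights that depend monotonically on a parameter in \cite{T87}. The closest work is that of Stoorvogel and Saberi \cite{SS96}, who traced the discontinuities of $X_+$ to a lack of left invertibility, that is, to a rank deficiency of the Popov function. We call such problems {\em degenerate}. By \cite[Theorem 1]{NF17}, every problem with singular $R$ and a solvable CGCARE is degenerate. The recent discrete-time analysis of certainty equivalence with singular $R$ in \cite{VZL26} is carried out under assumptions that exclude degeneracy. We are not aware of an earlier description of the set of limits at a degenerate problem.

We give such a description for stabilizable plants with $n$ states, $m$ inputs and positive semidefinite weights. First, we show that at a degenerate problem the limits are exactly the positive semidefinite solutions of the dissipation inequality whose dissipation matrix has rank at most $m$ (Theorem \ref{main}). Each of them is in fact the stabilizing solution of regular problems arbitrarily close to the given one. This applies to every positive semidefinite solution of CGCARE, stabilizing or not.

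Second, we assume that CGCARE is solvable and keep the plant fixed. A limit must then also be the sum of a limit of control Lyapunov matrices for the plant modulo $\gR_0$ and a positive semidefinite matrix of rank at most $\dim\gR_0$. Under two genericity assumptions, neither of which can be dropped, there is no further restriction (Theorem \ref{weights}). Under the same assumptions, the weights alone produce all the limits when $2\dim\gR_0\ge n-1$, and this threshold is sharp.

Finally, we show that periodic perturbations of a degenerate problem produce every positive semidefinite solution of the dissipation inequality (Theorem \ref{periodic}).

Three ideas are borrowed. Lemma \ref{zeros} is a version of Wilkinson's observation that small perturbations of a singular pencil can have arbitrary eigenvalues \cite{W79}. Lemma \ref{cascade} and Example \ref{pick} use the ``lurking isometry'' argument of interpolation theory \cite{AM02}. The rank bound in Theorem \ref{weights} is analogous to the coupling condition of fixed-order controller synthesis \cite{GA94,IS94}, with $\gR_0$ in the role of the state space of the controller.

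\section{The generalized Riccati equation and perturbed LQ problems}

Let $A\in\real^{n\times n}$, $B\in\real^{n\times m}$ and $\Pi=\smat{Q&S\\ S^\top&R}$. The triple $\Sigma=(A,B,\Pi)$ is called {\em admissible} if $(A,B)$ is stabilizable and $\Pi=\Pi^\top\ge0$. We write $\zeta=(x,u)$, and by a {\em trajectory} we mean a solution of $\dot x=Ax+Bu$ with $x$ and $u$ square integrable. The optimal cost matrix $X_+=X_+(\Sigma)$ is the symmetric matrix defined by
\[
x_0^\top X_+x_0=\inf\int_0^\infty\zeta^\top\Pi\,\zeta\,dt,
\]
where the infimum is over the trajectories with $x(0)=x_0$. For $X=X^\top$ let
\[
L(X)=\begin{bmatrix}A^\top X+XA&XB\\ B^\top X&0\end{bmatrix},\qquad \Pi_X=\Pi+L(X).
\]
The matrix $\Pi_X$ is the {\em dissipation matrix}, and $\Pi_X\ge0$ is the {\em dissipation inequality}. Since $\zeta^\top L(X)\zeta=2x^\top X\dot x$, every trajectory satisfies
\begin{equation}\label{square}
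\int_0^\infty\zeta^\top\Pi\,\zeta\,dt=x_0^\top Xx_0+\int_0^\infty\zeta^\top\Pi_X\zeta\,dt.
\end{equation}
We use three standard facts.
\begin{itemize}
\item[(F1)] Suppose that $\Pi_X=W^\top W$ with $W=[\,H\;\;J\,]$, that $J\in\real^{m\times m}$ is invertible and that $A-BJ^{-1}H$ is Hurwitz. Then $R>0$, the matrix $X$ is the {\em stabilizing solution} of the standard Riccati equation, and $X=X_+$ by (\ref{square}).
\item[(F2)] If $\Sigma$ is admissible and $\Pi>0$, the stabilizing solution exists and is positive definite \cite{LR95}.
\item[(F3)] $X_+(A,B,\Pi+\delta I)\to X_+(A,B,\Pi)$ as $\delta\downarrow0$. This follows by exchanging the infimum over $\delta$ with the infimum over trajectories.
\end{itemize}
Define
\[
\gD=\{X=X^\top\ge0:\ \Pi_X\ge0\},\qquad \gD_m=\{X\in\gD:\ \rank\Pi_X\le m\}.
\]
By (F2) and (F3) we have $X_+\in\gD_m$. By (\ref{square}), every $X\in\gD$ satisfies $0\le X\le X_+$.

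Let $\gL$ be the set of limits of sequences $X_+(\Sigma^{(k)})$, where the triples $\Sigma^{(k)}$ are admissible and converge to $\Sigma$. Let $\gL_w$ be defined in the same way with the plant $(A,B)$ held fixed. By (F3), in both cases we may take $\Pi^{(k)}>0$. The conditions that define $\gD_m$ are closed in $(\Sigma,X)$, so
\begin{equation}\label{easy}
X_+\in\gL_w\subseteq\gL\subseteq\gD_m.
\end{equation}
A stabilizing feedback also stabilizes all nearby plants, so $X_+(\cdot)$ is locally bounded. It is therefore continuous at $\Sigma$ if and only if $\gL=\{X_+\}$.

Write $\Pi=[\,C\;\;D\,]^\top[\,C\;\;D\,]$ and $G(s)=C(sI-A)^{-1}B+D$. The {\em Popov function} is $\Phi(s)=G(-s)^\top G(s)$. It is unchanged if $\Pi$ is replaced by $\Pi_X$, \cite[Lemma 1]{NF17}. We call $\Sigma$ {\em degenerate} if the normal rank of $\Phi$, which equals that of $G$, is smaller than $m$.

The equation CGCARE($\Sigma$) is
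\[
XA+A^\top X-(S+XB)R^\dagger(S+XB)^\top+Q=0,\qquad \ker R\subseteq\ker(S+XB),
\]
where $R^\dagger$ is the Moore--Penrose pseudo-inverse. Its symmetric solutions satisfy $\Pi_X\ge0$ and $\rank\Pi_X=\rank R$. Hence the positive semidefinite ones belong to $\gD_m$.

\begin{example}\label{first}
The first example in \cite[Section VI]{NF17} has the plant $\dot x_1=-8x_1$, $\dot x_2=6x_1-4u$ and the running cost $16x_1^2$. The only solution of CGCARE($\Sigma$) is $X_+=\diag\{1,0\}$. Put $v=u-x_2/4$, fix $c\in[0,4]$, and consider the running cost
\[
16x_1^2+2\varepsilon c\,x_1v+\varepsilon^2v^2=(16-c^2)x_1^2+(cx_1+\varepsilon v)^2 .
\]
For every $\varepsilon\ne0$ the feedback $v=-cx_1/\varepsilon$ is stabilizing and optimal, and the cost matrix is $\diag\{1-c^2/16,0\}$. Thus $\gL_w$ contains the whole segment from $0$ to $X_+$.
\end{example}

A state feedback or a change of basis, applied to $\Sigma$ and to all its perturbations, acts on $\Pi_X$ by congruence. It preserves the sets above, up to the change of state basis. We use such transformations freely, and we allow blocks of size zero.

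\section{Characterization of the limits of the optimal cost}

In this section we show that the last inclusion in (\ref{easy}) is an equality at every degenerate triple. Solvability of CGCARE($\Sigma$) is not required.

\begin{theorem}\label{main}
Let $\Sigma$ be admissible and degenerate. Then
\[
\gL=\gD_m .
\]
Moreover, for each $X\in\gD_m$ there are admissible triples $\Sigma^{(k)}\to\Sigma$ with $R^{(k)}>0$, all of which have $X$ as their stabilizing solution.
\end{theorem}

The proof rests on three lemmas. The first is a standard consequence of geometric control theory, and isolates one input that does not affect the output.

\begin{lemma}\label{triangular}
Let $(A,B,C,D)$ have $m$ inputs and a transfer matrix of normal rank smaller than $m$. After a state feedback and changes of basis, we have $x=(x_1,x_2)$ and $u=(v,u')$ with $v$ scalar, and
\begin{equation}\label{form}
A=\begin{bmatrix}A_1&A_{12}\\0&A_2\end{bmatrix},\quad
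B=\begin{bmatrix}B_1&B_{12}\\0&B_2\end{bmatrix},\quad
C=[\,0\;\;C_2\,],\quad D=[\,0\;\;D_2\,],
\end{equation}
where $(A_1,B_1)$ is reachable and $A_1$ is Hurwitz.
\end{lemma}
\begin{IEEEproof}
There are real polynomial vectors $\xi(s)=\sum_i\xi_is^i$ and $\omega(s)=\sum_{i\le d}\omega_is^i$, with $\omega_d\neq0$, such that $(sI-A)\xi(s)=B\omega(s)$ and $C\xi(s)+D\omega(s)=0$. Then $\deg\xi<d$, and
\[
A\xi_i+B\omega_i=\xi_{i-1},\qquad C\xi_i+D\omega_i=0\qquad(0\le i\le d),
\]
with $\xi_{-1}=\xi_d=0$. Let $\mathcal V$ be the span of the $\xi_i$. Select a basis of $\mathcal V$ among them, and choose $F$ with $F\xi_i=\omega_i$ on this basis. Then $\mathcal V$ is $(A+BF)$-invariant and lies in $\ker(C+DF)$. Also $B\omega_d\in\mathcal V$ and $D\omega_d=0$. Apply $F$, take $\omega_d$ as the first input basis vector, and take the reachable subspace of $(A+BF,B\omega_d)$ as the $x_1$-space. This gives (\ref{form}). A further feedback from $x_1$ to $v$ makes $A_1$ Hurwitz.
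\end{IEEEproof}

For a quadruple with $n$ states and with $m\ge1$ inputs and outputs, let
\[
\Delta_{A,B,H,J}(s)=\det\begin{bmatrix}A-sI&B\\H&J\end{bmatrix}.
\]
This polynomial has degree $n$ if and only if $J$ is invertible, and its roots are then the eigenvalues of $A-BJ^{-1}H$.

\begin{lemma}\label{zeros}
Suppose that $\Delta_{A,B,H,J}\equiv0$, and let $\mu_1,\dots,\mu_n\in\real$. Then $(A,B,H,J)$ is a limit of quadruples whose polynomial $\Delta$ has degree $n$ and roots $\mu_1,\dots,\mu_n$.
\end{lemma}
\begin{IEEEproof}
Let $\gM$ be the closure of the set of such quadruples. State feedback, output injection and changes of basis multiply $\Delta$ by non-zero constants, so they preserve $\gM$. We may thus assume the form (\ref{form}), with $H=[\,0\;\;H_2\,]$ and $J=[\,0\;\;J_2\,]$.

Since $\gM$ is closed, it suffices to treat the case where the $m\times(m-1)$ matrix $J_2$ has full column rank. A change of output basis and a feedback from $x_2$ to $u'$ then give $J=\diag\{0,I_{m-1}\}$ and $H_2=\smat{c\\0}$, with $c$ a row vector. Again because $\gM$ is closed, we may assume that $(A_2,c)$ is observable. By a feedback from $x_1$ to $v$, and an injection of the first output into the equation for $x_2$, we arrange that the eigenvalues of $A_1$ and $A_2$ together are $\mu_1,\dots,\mu_n$. These two operations change no other block. With $J_\varepsilon=\diag\{\varepsilon,I_{m-1}\}$ we now have
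\[
A-BJ_\varepsilon^{-1}H=\begin{bmatrix}A_1&A_{12}-B_1c/\varepsilon\\0&A_2\end{bmatrix}.
\]
Hence $(A,B,H,J_\varepsilon)\in\gM$ for all $\varepsilon\ne0$, and we let $\varepsilon\to0$.
\end{IEEEproof}

Applying Lemma \ref{zeros} directly to a factor of $\Pi_X$ could produce indefinite weights. The next lemma identifies the part of the system that has to be preserved in order to avoid this.

\begin{lemma}\label{cascade}
Let $X=Z^\top Z$ with $Z$ of full row rank, and suppose that $L(X)\le W^\top W$. Then there are matrices $\Lambda$ and $N$ such that
\begin{equation}\label{casc}
Z[\,A\;\;B\,]=\Lambda[\,Z\;\;0\,]+NW,\qquad \Lambda+\Lambda^\top+NN^\top\le0 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $E_\pm=([\,Z\;\;0\,]\pm Z[\,A\;\;B\,])/\sqrt2$. Then $L(X)=E_+^\top E_+-E_-^\top E_-$, so $|E_+\zeta|^2\le|W\zeta|^2+|E_-\zeta|^2$ for all $\zeta$. The map $(W\zeta,E_-\zeta)\mapsto E_+\zeta$ is therefore well defined and extends to a contraction. This gives
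\[
E_+=T_1W+T_2E_-,\qquad T_1T_1^\top+T_2T_2^\top\le I .
\]
Suppose that $\eta^\top(I+T_2)=0$. Then $|T_2^\top\eta|=|\eta|$, so $\eta^\top T_1=0$. It follows that $\eta^\top(E_++E_-)=0$, hence $\eta^\top Z=0$ and $\eta=0$. Thus $I+T_2$ is invertible. The equation in (\ref{casc}) holds with $\Lambda=(I+T_2)^{-1}(T_2-I)$ and $N=\sqrt2\,(I+T_2)^{-1}T_1$. The inequality follows from
\[
(I+T_2)(\Lambda+\Lambda^\top+NN^\top)(I+T_2)^\top=2\,(T_1T_1^\top+T_2T_2^\top-I).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
By (\ref{easy}), it suffices to prove the second statement. Let $X\in\gD_m$, and write $\Pi_X=W^\top W$, where $W=[\,H\;\;J\,]$ has $m$ rows. Choose coordinates $x=(\xi,z)$ in which $X=\diag\{0,I\}$. Since $\Pi\ge0$, Lemma \ref{cascade} applies with $Z=[\,0\;\;I\,]$. With $w=W\zeta$, the quadruple $(A,B,H,J)$ takes the form
\begin{equation}\label{loop}
\dot\xi=A_0\xi+A_{01}z+B_0u,\qquad w=H_0\xi+H_1z+Ju,\qquad \dot z=\Lambda z+Nw .
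\end{equation}
In the determinant $\Delta$, subtract $N$ times the rows of $w$ from the rows of $z$. This shows that every system of the form (\ref{loop}) satisfies
\begin{equation}\label{factor}
\Delta_{A,B,H,J}(s)=\det(\Lambda-sI)\,\Delta_{A_0,B_0,H_0,J}(s).
\end{equation}
The square matrix $G_W(s)=H(sI-A)^{-1}B+J$ satisfies $G_W(-s)^\top G_W(s)=\Phi(s)$. Since $\Sigma$ is degenerate, $\det G_W\equiv0$. So the left side of (\ref{factor}) vanishes identically, and therefore $\Delta_{A_0,B_0,H_0,J}\equiv0$.

By Lemma \ref{zeros}, $(A_0,B_0,H_0,J)$ is the limit of a sequence of quadruples with invertible feedthrough matrix and with prescribed negative roots. In (\ref{loop}), substitute the $k$-th of them, replace $\Lambda$ by $\Lambda-I/k$, and keep $A_{01}$, $H_1$ and $N$. This defines $(A^{(k)},B^{(k)},W^{(k)})\to(A,B,W)$. Put
\[
\Pi^{(k)}=(W^{(k)})^\top W^{(k)}-L^{(k)}(X),
\]
where $L^{(k)}$ is formed with $A^{(k)}$ and $B^{(k)}$. Then $\Pi^{(k)}\to\Pi$. With $w=W^{(k)}\zeta$ we find
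\begin{align*}
\zeta^\top\Pi^{(k)}\zeta&=|w|^2-2z^\top\big((\Lambda-I/k)z+Nw\big)\\
&=|w-N^\top z|^2-z^\top(\Lambda+\Lambda^\top+NN^\top)z+2|z|^2/k\ \ge\ 0 .
\end{align*}
By (\ref{casc}), $\Lambda-I/k$ is Hurwitz. Formula (\ref{factor}) for the perturbed system then shows that $A^{(k)}-B^{(k)}(J^{(k)})^{-1}H^{(k)}$ is Hurwitz. Hence $\Sigma^{(k)}$ is admissible, and by (F1) its stabilizing solution is $X$.
\end{IEEEproof}

\begin{remark}
Let $R$ be singular, and let $X\ge0$ solve CGCARE($\Sigma$), with gain $K_X=R^\dagger(S+XB)^\top$ and closed-loop matrix $A_X=A-BK_X$. Since $W\smat{I\\-K_X}=0$, equation (\ref{casc}) gives $ZA_X=\Lambda Z$. So the construction retains, in the limit, the eigenvalues of $A_X$ on $\real^n/\ker X$, and it replaces all those on $\ker X$ by arbitrary negative numbers. This includes the eigenvalues on $\ker X/\gR_0$, although they are invariant zeros of the unperturbed Hamiltonian system \cite[Theorem 5]{NF17}.
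\end{remark}

We can now say when a jump occurs and how large it is. The link between continuity and non-degeneracy in the next statement is due to \cite{SS96}. We include a proof for completeness.

\begin{corollary}\label{cont}
For an admissible $\Sigma$ the following are equivalent: (a) $\gL=\{X_+\}$; (b) $\gL_w=\{X_+\}$; (c) $\Sigma$ is not degenerate, or $X_+=0$. If $\Sigma$ is degenerate, then for every $x_0\in\real^n$
\[
\{x_0^\top Xx_0:\ X\in\gL\}=[\,0,\ x_0^\top X_+x_0\,].
\]
\end{corollary}
\begin{IEEEproof}
Clearly (a) implies (b), and $X_+=0$ implies (a) by (\ref{easy}). Let $\Sigma$ be non-degenerate, and let $X=\lim X_+(\Sigma^{(k)})$ with $\Pi^{(k)}>0$. Along a subsequence, the factors $W^{(k)}$ of (F1) converge to a factor $W=[\,H\;\;J\,]$ of $\Pi_X$. By non-degeneracy $\Delta_{A,B,H,J}\not\equiv0$, and by Hurwitz's theorem this polynomial has no roots in the open right half-plane. After a stabilizing feedback, $g=\det G_W$ is therefore an outer function. The space $G_W\mathcal H_2^m$ contains $g\mathcal H_2^m$, which is dense in the Hardy space $\mathcal H_2^m$. So the last integral in (\ref{square}) has infimum zero, and $X=X_+$. Thus (c) implies (a).

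From now on let $\Sigma$ be degenerate and in the form of Lemma \ref{triangular}. Let $y=Cx+Du\in\real^p$. Perturb the weights by replacing the component $y_i$ with $y_i+\varepsilon v$, and let $X_{i,\varepsilon}$ be the optimal cost matrix. In any trajectory we may replace $v$ by $-y_i/\varepsilon$. This leaves $y$ unchanged and keeps $x_1$ square integrable. Hence $x_0^\top X_{i,\varepsilon}x_0\le\|y\|_2^2-\|y_i\|_2^2$. Summing over $i$ and taking the infimum gives $\sum_iX_{i,\varepsilon}\le(p-1)X_+$. If (b) holds, then $pX_+\le(p-1)X_+$, so $X_+=0$. Thus (b) implies (c).

For the last statement, let $a$ be the $x_2$-component of $x_0$, and add the term $\varepsilon av$ to the equation for $x_2$. The input $v=-1/(\varepsilon\tau)$, $u'=0$ on $[0,\tau]$ costs $O(\tau)$ and gives $x_2(\tau)=O(\tau)$. Since $(A_2,B_2)$ is stabilizable, the perturbed optimal cost from $x_0$ is zero. Now consider the triples with positive definite weights in a small open ball around $\Sigma$. They form a convex set, on which $X_+(\cdot)$ is continuous by the first part. By (F3), the optimal cost from $x_0$ takes on this set values arbitrarily close to $0$ and to $x_0^\top X_+(\Sigma)x_0$, hence all values in between. We conclude by shrinking the ball and using local boundedness.
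\end{IEEEproof}

\section{Perturbation of the weights}

In this section $\Sigma$ is admissible, $R$ is singular and CGCARE($\Sigma$) has a symmetric solution. Let $\gR_0$ be the smallest $(A-BR^\dagger S^\top)$-invariant subspace containing $B\ker R$. By \cite[Lemma 2 and Theorem 3]{NF17},
\begin{equation}\label{incl}
\gR_0\subseteq\ker(Q-SR^\dagger S^\top).
\end{equation}
Put $r=\dim\gR_0$, $\nu=n-r$ and $q=\dim\ker R$. Apply the feedback $-R^\dagger S^\top$ and choose bases adapted to $\gR_0$ and $\ker R$. Then $A$ and $B$ have the block form (\ref{form}), now with $x_1\in\real^r$ and $v\in\real^q$. The pair $(A_1,B_1)$ is reachable, the pair $(A_2,B_2)$ is stabilizable, and
\[
\zeta^\top\Pi\,\zeta=x_2^\top Q_2x_2+u'^\top R_2u',\qquad Q_2\ge0,\quad R_2>0 .
\]
The states of $\gR_0$ have zero optimal cost, so every $X\in\gD$ has the form $\diag\{0,X_2\}$.

A {\em control Lyapunov matrix} of $(A_2,B_2)$ is a matrix $Y>0$ such that $Y(A_2+B_2F)+(A_2+B_2F)^\top Y<0$ for some $F$. These matrices form a non-empty cone $\gC$, with closure $\overline{\gC}$. Define
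\[
\gE=\big\{\diag\{0,\ Y+M^\top M\}:\ Y\in\overline{\gC},\ M\in\real^{r\times\nu}\big\}.
\]
This set does not involve $Q_2$ or $R_2$. It is closed, because a bound on $Y+M^\top M$ bounds both $Y$ and $M$. We consider two assumptions.
\begin{itemize}
\item[(A1)] Equality holds in (\ref{incl}), that is, $Q_2>0$.
\item[(A2)] The $q$ controllability indices of $(A_1,B_1)$, zero indices included, differ by at most one.
\end{itemize}
Both hold for generic values of the blocks $Q_2\ge0$, $A_1$ and $B_1$. Assumption (A2) is automatic when $q=1$.

\begin{theorem}\label{weights}
Let $\Sigma$ be admissible, let $R$ be singular and let CGCARE($\Sigma$) have a symmetric solution. Then $\gL_w\subseteq\gD_m\cap\gE$. If (A1) and (A2) hold, then
\[
\gL_w=\gD_m\cap\gE .
\]
\end{theorem}
\begin{IEEEproof}
Let $P=\smat{P_{11}&P_{12}\\P_{12}^\top&P_{22}}>0$ be the optimal cost matrix for some positive definite weight. Under the optimal feedback, $x^\top P(Ax+Bu)<0$ for all $x\neq0$. Put $M=P_{11}^{-1/2}P_{12}$ and $Y=P_{22}-M^\top M>0$. For $x=(-P_{11}^{-1}P_{12}x_2,\,x_2)$ we have $Px=(0,Yx_2)$. The inequality then reads $x_2^\top Y(A_2x_2+B_2u')<0$, where $u'$ is a linear function of $x_2$. Hence $Y\in\gC$ and $\diag\{0,P_{22}\}\in\gE$. Every $\diag\{0,X_2\}\in\gL_w$ is a limit of such matrices $P$, and $\gE$ is closed. Together with (\ref{easy}), this proves the inclusion.

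Now assume (A1) and (A2). Let $X=\diag\{0,Y+M^\top M\}\in\gD_m$, with $Y\in\overline{\gC}$ and $M\in\real^{r\times\nu}$. Write $\zeta_1=(x_1,v)$ and $\zeta_2=(x_2,u')$, and use $\dot x_2$ as an abbreviation for $A_2x_2+B_2u'$. The form $\zeta^\top\Pi_X\zeta$ depends on $\zeta_2$ only, so it equals $|W_2\zeta_2|^2$ for a matrix $W_2$ with $m$ rows. Take $Y'\in\gC$ close to $Y$. For $a,b\in\real^r$ and $w\in\real^m$, consider the quadratic form
\[
\Psi(\zeta_2,a,b,w)=|w|^2-2x_2^\top Y'\dot x_2-2(a+Mx_2)^\top(b+M\dot x_2).
\]
Its three terms involve the independent groups of variables $w$, $\zeta_2$ and $(a+Mx_2,\,b+M\dot x_2)$. They have $m$, at least $\nu$, and $r$ positive squares, respectively. So $\Psi$ has at least $n+m$ positive squares.

On the subspace $\gP_0=\{(\zeta_2,0,0,W_2\zeta_2)\}$ we have
\[
\Psi=x_2^\top Q_2x_2+u'^\top R_2u'-2x_2^\top(Y'-Y)\dot x_2 .
\]
By (A1), this is positive definite when $Y'$ is close enough to $Y$. By Sylvester's law of inertia, $\gP_0$ lies in a subspace $\gP$ of dimension $n+m$ on which $\Psi$ is positive definite. We have $\gP=\gP_0\oplus(\gP\cap\{\zeta_2=0\})$, and the second summand has dimension $r+q$. Parametrizing it by $\zeta_1$, we obtain matrices $E_1$, $E_2$ and $W_1$ such that
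\begin{equation}\label{pos}
\Psi(\zeta_2,\ E_1\zeta_1,\ E_2\zeta_1,\ W_1\zeta_1+W_2\zeta_2)>0\quad\text{for all }(\zeta_1,\zeta_2)\ne0 .
\end{equation}

Property (\ref{pos}) survives small changes of $E_1,E_2\in\real^{r\times(r+q)}$ and invertible substitutions in $\zeta_1$. We may thus assume that $E_1=[\,I\;\;0\,]$ and $E_2=[\,A_c\;\;B_c\,]$, where the first $r$ columns of $[\,B_c\;\;A_cB_c\;\cdots\,]$ are independent. The controllability indices of $(A_c,B_c)$ then sum to $r$ and differ by at most one, so by (A2) they are those of $(A_1,B_1)$. Reachable pairs with the same indices are feedback equivalent \cite{B70}. Hence there are invertible $T$, $U$ and a matrix $K$ with $A_cT+B_cK=TA_1$ and $B_cU=TB_1$. Substituting $(Tx_1,\,Kx_1+Uv)$ for $\zeta_1$, we obtain (\ref{pos}) with a new $W_1$ and with
\[
E_1\zeta_1=Tx_1,\qquad E_2\zeta_1=T(A_1x_1+B_1v).
\]

For $\varepsilon>0$ define $X^{(\varepsilon)}>0$, $W^{(\varepsilon)}$ and $\Pi^{(\varepsilon)}$ by
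\begin{gather*}
x^\top X^{(\varepsilon)}x=x_2^\top Y'x_2+|\varepsilon Tx_1+Mx_2|^2,\qquad
W^{(\varepsilon)}\zeta=\varepsilon W_1\zeta_1+W_2\zeta_2,\\
\Pi^{(\varepsilon)}=(W^{(\varepsilon)})^\top W^{(\varepsilon)}-L(X^{(\varepsilon)}).
\end{gather*}
Then
\[
\zeta^\top\Pi^{(\varepsilon)}\zeta=\Psi\big(\zeta_2,\ E_1\varepsilon\zeta_1,\ E_2\varepsilon\zeta_1+\varepsilon T[\,A_{12}\;\;B_{12}\,]\zeta_2,\ W_1\varepsilon\zeta_1+W_2\zeta_2\big).
\]
As a form in $(\varepsilon\zeta_1,\zeta_2)$, this differs from (\ref{pos}) by $O(\varepsilon)$. So $\Pi^{(\varepsilon)}>0$ for small $\varepsilon$, and in particular the input block of $W^{(\varepsilon)}$ is invertible. Under the feedback defined by $W^{(\varepsilon)}\zeta=0$, the derivative of $x^\top X^{(\varepsilon)}x$ is $-\zeta^\top\Pi^{(\varepsilon)}\zeta$. This feedback is therefore stabilizing, and (F1) gives $X^{(\varepsilon)}=X_+(A,B,\Pi^{(\varepsilon)})$. Letting first $\varepsilon\to0$ and then $Y'\to Y$, we get $X^{(\varepsilon)}\to X$ and $\Pi^{(\varepsilon)}\to\Pi_X-L(X)=\Pi$. Hence $X\in\gL_w$.
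\end{IEEEproof}

It follows that, when $\gR_0$ is large enough, perturbing the plant produces no additional limits.

\begin{corollary}\label{half}
In the setting of Theorem \ref{weights}, assume (A1), (A2) and $2\dim\gR_0\ge n-1$. Then $\gL_w=\gL=\gD_m$.
\end{corollary}
\begin{IEEEproof}
We have $r\ge\nu-1$, and we may assume $\nu\ge1$. Let $\diag\{0,X_2\}\in\gD_m$, fix $Y_0\in\gC$, and take the largest $\alpha\ge0$ with $X_2-\alpha Y_0\ge0$. Then $\alpha Y_0\in\overline{\gC}$ and $\rank(X_2-\alpha Y_0)\le\nu-1\le r$. So $\gD_m\subseteq\gE$.
\end{IEEEproof}

The next example shows that this conclusion fails for every pair $(n,r)$ with $2r<n-1$. It also relates the two rank bounds to Nevanlinna--Pick interpolation with a degree constraint, for which see \cite{G99}.

\begin{example}\label{pick}
Let $m=q=1$, so that $u'$ is absent. Let $(A_1,B_1)$ be any reachable pair of order $r$, and take
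\[
A_{12}=0,\qquad A_2=-\diag\{\lambda_1,\dots,\lambda_\nu\},\qquad Q_2=\mathbf 1\mathbf 1^\top+\delta I,
\]
where the $\lambda_i>0$ are distinct, $\mathbf 1$ is the vector of ones and $\delta\ge0$. By Theorem \ref{main}, $\gL$ is given by the matrices $X_2\ge0$ with $Q_2+A_2^\top X_2+X_2A_2=cc^\top$ for some $c\in\real^\nu$. The choice $c=0$ solves CGCARE($\Sigma$). For $\delta=0$ these are the positive semidefinite Pick matrices
\[
X_2=\left[\frac{1-c_ic_j}{\lambda_i+\lambda_j}\right]_{i,j=1}^\nu .
\]
Suppose that such a matrix equals $Y+M^\top M$ with $Y\in\overline{\gC}$, and let $M_i\in\real^r$ be the columns of $M$. Since $A_2^\top Y+YA_2\le0$, the matrix $[\,1-c_ic_j-(\lambda_i+\lambda_j)M_i^\top M_j\,]$ is positive semidefinite. Hence there is a contraction $T=\smat{T_{11}&T_{12}\\T_{21}&T_{22}}$ of $\real^r\oplus\real$ with
\[
T\begin{bmatrix}(\lambda_i-1)M_i/\sqrt2\\1\end{bmatrix}=\begin{bmatrix}(\lambda_i+1)M_i/\sqrt2\\c_i\end{bmatrix},\qquad i=1,\dots,\nu .
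\]
Eliminating $M_i$ gives
\[
c_i=f\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big),\qquad f(\theta)=T_{22}+\theta\,T_{21}(I-\theta T_{11})^{-1}T_{12}.
\]
So the data must have a rational interpolant of degree at most $r$.

Take $c=(\gamma,0,\dots,0)$ with $\gamma\neq0$ small. Then $X_2>0$, because the Cauchy matrix $[1/(\lambda_i+\lambda_j)]$ is positive definite. An interpolant is not identically zero and has $\nu-1$ zeros. If $2r<n-1$, that is, $r<\nu-1$, we conclude that $\diag\{0,X_2\}\notin\gE$. Since $\gE$ is closed, the same $c$ gives an element of $\gL\setminus\gL_w$ for all small $\delta>0$. For these $\delta$, both (A1) and (A2) hold.
\end{example}

\begin{remark}\label{needed}
Neither assumption can be omitted from the equality in Theorem \ref{weights}.

For (A1), take the plant $\ddot\xi=u'$ with a second input $v$ that has no effect, and the running cost $(u'-2\dot\xi)^2+(\dot\xi-\xi)^2$. Here $q=1$ and $\rank\Pi=m=2$, so $0\in\gD_m\cap\gE$. Suppose that $X_+(A,B,\Pi^{(k)})\to0$ with $0<\Pi^{(k)}\to\Pi$. Along a subsequence, the factors $W^{(k)}$ of (F1) can be chosen to converge to $[\,C\;\;D\,]$. Expanding their polynomials $\Delta$ along the column of $v$ gives Hurwitz polynomials $\alpha_kf_k+\beta_kg_k$, where $f_k\to s^2-2s$ and $g_k\to s-1$. Normalizing $(\alpha_k,\beta_k)$ and passing to the limit, we find a non-zero combination of $s^2-2s$ and $s-1$ without roots in the open right half-plane. But every such combination has a real root $s\ge1$. Hence $0\notin\gL_w$.

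For (A2), take $m=q=2$, $r=\nu=4$, and a reachable pair $(A_1,B_1)$ in which the second column of $B_1$ is zero. Let $A_2=\diag\{\Gamma,\Gamma\}$ with the Hurwitz matrix $\Gamma=\smat{1&2\\-2&-2}$, and let $Q_2=4I$. Since $\Gamma+\Gamma^\top=\diag\{2,-4\}$, the matrix $X=\diag\{0,I\}$ lies in $\gD_m\cap\gE$, and $L(X)$ has two positive eigenvalues. If $P$ is the optimal cost matrix for a positive definite weight, then $L(P)$ is negative definite on the graph of the optimal feedback and has the second input direction in its kernel. So $L(P)$ has at most one positive eigenvalue, and $X\notin\gL_w$.
\end{remark}

\section{Periodic perturbations}

The rank bound in Theorem \ref{main} is a consequence of time invariance. To see this, consider continuous periodic data $(A^{(k)}(t),B^{(k)}(t),\Pi^{(k)}(t))$ with $\Pi^{(k)}(t)\ge0$ that converge uniformly to $\Sigma$. The period may depend on $k$. For large $k$, a stabilizing feedback for $\Sigma$ stabilizes the periodic plant, so the optimal cost matrix $X^{(k)}(t)$ from the initial time $t$ is well defined. Let $\gL_p$ be the set of constant matrices that are uniform limits of such sequences $X^{(k)}(\cdot)$.

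\begin{theorem}\label{periodic}
Let $\Sigma$ be admissible and degenerate. Then $\gL_p=\gD$.
\end{theorem}
\begin{IEEEproof}
Let $X\in\gL_p$, so that $X\ge0$. For a constant input on $[0,\tau]$, the principle of optimality gives
\[
x_0^\top X^{(k)}(0)x_0\le\int_0^\tau\zeta^\top\Pi^{(k)}\zeta\,dt+x(\tau)^\top X^{(k)}(\tau)x(\tau).
\]
Letting $k\to\infty$ and then differentiating at $\tau=0$ yields $\Pi_X\ge0$.

Conversely, let $X\in\gD$, and use the form of Lemma \ref{triangular}, with $v$ scalar. The running cost is a form $\zeta_2^\top\hat\Pi\zeta_2$ in $\zeta_2=(x_2,u')$. Since $0\le X\le X_+$, we have $X=\diag\{0,X_2\}$. Let $\hat L$ be the map $L$ of the pair $(A_2,B_2)$. By a diagonal argument, we may replace $\hat\Pi$ by $\hat\Pi+\delta I$ and $X_2$ by $X_2+\delta^2I$, with $\delta>0$ small. So we assume that $\hat\Pi$, $X_2$ and $\hat\Pi+\hat L(X_2)$ are positive definite. Taking a Schur complement, we write
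\[
\zeta_2^\top\big(\hat\Pi+\hat L(X_2)\big)\zeta_2=|H_2x_2+J_2u'|^2+x_2^\top Px_2,
\]
with $J_2$ square and invertible and $P=\sum_{j\ge1}c_jc_j^\top$ a finite sum. Define
\[
c(\tau)=\sqrt2\sum_jc_j\cos(2\pi j\tau),\qquad
Z(t)=X_2+\frac1k\int_0^{kt}\big(c(\tau)c(\tau)^\top-P\big)\,d\tau .
\]
The integrand has mean zero. Hence $Z$ is periodic and $Z-X_2=O(1/k)$ uniformly.

Add the term $Z(t)^{-1}c(kt)\,v/k$ to the equation for $x_2$, and use the running cost
\[
\ell=\zeta_2^\top\big(\hat\Pi-\hat L(Z(t)-X_2)\big)\zeta_2+v^2/k^2 .
\]
These data converge uniformly to $\Sigma$. For each large $k$, we have $Z>0$, and $\ell$ is positive definite in $(\zeta_2,v)$ uniformly in $t$. Along solutions,
\[
\ell+\frac{d}{dt}\big(x_2^\top Zx_2\big)=|H_2x_2+J_2u'|^2+\big(c(kt)^\top x_2+v/k\big)^2 .
\]
So every trajectory starting at time $t_0$ costs at least $x_2(t_0)^\top Z(t_0)x_2(t_0)$. Under the feedback that annihilates the right side, the integral of $\ell$ is at most this number. Then $\zeta_2$ and $v$ are square integrable, and so is $x_1$ because $A_1$ is Hurwitz. Hence $X^{(k)}(t)=\diag\{0,Z(t)\}$, which converges uniformly to $X$.
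\end{IEEEproof}

\begin{example}
In Example \ref{pick}, let $2r<n-1$ and let $\delta>0$ be small. Then $\rank\Pi=\nu\ge2$, so the zero matrix lies in $\gD$ but not in $\gD_m$. Since $X_+\ne0$, Corollary \ref{cont} also applies, and
\[
\{X_+\}\subsetneq\gL_w\subsetneq\gL\subsetneq\gL_p .
\]
In Example \ref{first}, by contrast, the last three sets all equal the segment from $0$ to $X_+$.
\end{example}

\section*{Concluding remarks and future directions}

At a degenerate LQ problem, the solutions of the dissipation inequality that do not minimize rank have a meaning in optimal control. Every positive semidefinite one is a limit of optimal costs of periodic problems, and it is a limit for time-invariant problems exactly when its dissipation matrix has rank at most $m$. When CGCARE is solvable and the plant is fixed, the subspace $\gR_0$ that provides the freedom to stabilize in \cite{NF17} also restricts the possible jumps of the cost.

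Without (A1) and (A2), we have only an outer bound for $\gL_w$. The first example of Remark \ref{needed} suggests that an exact description will involve stabilizability by output feedback. It would also be of interest to find the limit sets for the discrete-time and the stochastic generalized Riccati equations.

\begin{thebibliography}{99}

\bibitem{AM02} J.~Agler and J.~E. McCarthy. {\em Pick Interpolation and Hilbert Function Spaces}. American Mathematical Society, 2002.

\bibitem{BQP19} C.~Bhawal, I.~Qais and D.~Pal. Constrained generalized continuous algebraic Riccati equations (CGCAREs) are generically unsolvable. {\em IEEE Control Systems Letters}, 3:192--197, 2019.

\bibitem{B70} P.~Brunovsk\'y. A classification of linear controllable systems. {\em Kybernetika}, 6:173--188, 1970.

\bibitem{FN14} A.~Ferrante and L.~Ntogramatzidis. The generalized continuous algebraic Riccati equation and impulse-free continuous-time LQ optimal control. {\em Automatica}, 50:1176--1180, 2014.

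\bibitem{FN16} A.~Ferrante and L.~Ntogramatzidis. Continuous-time singular linear-quadratic control: necessary and sufficient conditions for the existence of regular solutions. {\em Systems \& Control Letters}, 93:30--34, 2016.

\bibitem{GA94} P.~Gahinet and P.~Apkarian. A linear matrix inequality approach to $H_\infty$ control. {\em Int. J. Robust Nonlinear Control}, 4:421--448, 1994.

\bibitem{G99} T.~T. Georgiou. The interpolation problem with a degree constraint. {\em IEEE Trans. Aut. Control}, 44:631--635, 1999.

\bibitem{IO96} V.~Ionescu and C.~Oar\u{a}. Generalized continuous-time Riccati theory. {\em Linear Algebra Appl.}, 232:111--130, 1996.

\bibitem{IS94} T.~Iwasaki and R.~E. Skelton. All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas. {\em Automatica}, 30:1307--1317, 1994.

\bibitem{LR95} P.~Lancaster and L.~Rodman. {\em Algebraic Riccati Equations}. Clarendon Press, Oxford, 1995.

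\bibitem{NF17} L.~Ntogramatzidis and A.~Ferrante. The geometry of the generalized algebraic Riccati equation and of the singular Hamiltonian system. arXiv:1706.05828, 2017.

\bibitem{S83} J.~M. Schumacher. The role of the dissipation matrix in singular optimal control. {\em Systems \& Control Letters}, 2:262--266, 1983.

\bibitem{SS96} A.~A. Stoorvogel and A.~Saberi. Continuity properties of solutions to $H_2$ and $H_\infty$ Riccati equations. {\em Systems \& Control Letters}, 27:209--222, 1996.

\bibitem{T87} H.~L. Trentelman. Families of linear-quadratic problems: continuity properties. {\em IEEE Trans. Aut. Control}, 32:323--329, 1987.

\bibitem{VZL26} L.~Vignola, M.~Zeilinger and B.~D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927, 2026.

\bibitem{W79} J.~H. Wilkinson. Kronecker's canonical form and the QZ algorithm. {\em Linear Algebra Appl.}, 28:285--303, 1979.

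\bibitem{W71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. {\em IEEE Trans. Aut. Control}, 16:621--634, 1971.

\end{thebibliography}
\end{document}
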